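# An FPTAS for One Agent, Nearly √n Hardness for Many: Tight Bounds on the Multi-agent Gap in Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** Consider minimizing a monotone submodular cost over a collection of subsets of an $n$-element set. We ask how much harder this becomes when the solution may be divided among several agents, each with her own cost function, and show that the worst-case loss has exponent exactly $1/2$. For every $\epsilon>0$ we construct explicit collections that have a fully polynomial approximation scheme for one agent, but on which a factor of $n^{1/2-\epsilon}$ for polynomially many agents requires $2^{n^{\Omega(1)}}$ value queries. The same factor is NP-hard for explicit coverage costs. Conversely, a polynomial-time $\beta$-approximation for one agent always yields a $3\sqrt{\beta n}$-approximation for many, and a deterministic polynomial-time exact algorithm yields an $O(\log n)$-approximation. We also prove a strict hierarchy: for every fixed $k$, some collections admit a factor of $O(n^{1/4})$ for $k$ agents and are $n^{1/2-\epsilon}$-hard for $k+1$.

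## 1. INTRODUCTION

Let $X$ be a set of $n$ elements and let $C\subseteq 2^X$ be a nonempty collection of feasible sets. Each of $k$ agents has a normalized monotone submodular cost function $f_i$ on $X$, accessed through a value oracle. The task is to choose $S\in C$ and a partition $S_1,\dots,S_k$ of $S$ that minimize $\sum_i f_i(S_i)$.

Goel, Karande, Tripathi and Wang [4] introduced this class of problems. They observed that the number of agents is irrelevant for linear costs, and showed that it matters for submodular ones. For vertex cover, the best factor is $2$ with one agent and $\Theta(\log n)$ with many. For their other three problems, they reported the same bounds in both settings.

The ratio between the best multi-agent and single-agent factors is called the *multi-agent gap*. Santiago and Shepherd [11] bounded the loss by $O(\min\{k,\log^2 n\})$ when the single-agent algorithm rounds a convex relaxation based on the Lovász extension. These results suggest that extra agents might always cost only a polylogarithmic factor. We show that they can cost almost $\sqrt n$, and never more than $O(\sqrt n)$.

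### 1.1. Motivation and Applications

A general reduction from many agents to one would make every single-agent algorithm usable by a buyer with several suppliers. Our results determine the exponent of the best such reduction. They also show that the convex-relaxation hypothesis of [11] cannot be dropped, even for two agents.

One might instead hope to reduce the general case to two agents, or to some other fixed number. Our hierarchy theorem rules this out: for every $k$, adding a single agent can cause a polynomial loss.

### 1.2. Our Results

Throughout, $n=|X|$, and $\epsilon\in(0,1/2)$ is a fixed constant.

**Table I. Results**

| Collection | Fewer agents | More agents |
|---|---|---|
| Theorem 3.1 | FPTAS for one agent | Lower bound $n^{1/2-\epsilon}$ for $n^{O(1)}$ agents |
| Theorem 4.1, $k$ fixed | Factor $O(n^{1/4})$ for $k$ agents | Lower bound $n^{1/2-\epsilon}$ for $k+1$ agents |
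| Arbitrary (Theorem 5.1) | Factor $\beta$ for one agent | Factor $3\sqrt{\beta n}$ for any number of agents |
| Arbitrary (Theorem 5.2) | Deterministic exact algorithm for one agent | Factor $O(\log n)$ for any number of agents |

All algorithms in the table run in polynomial time. Both lower bounds hold unconditionally for value queries to matroid rank functions, and as NP-hardness results for explicit weighted coverage functions. The collections are built for the purpose. In Theorem 3.1, the exponents in the running time and in the number of agents depend on $\epsilon$.

Theorem 3.1 is our main result. The last two rows show that it is tight in two respects: the exponent $1/2$ cannot be raised, and the approximation scheme cannot be replaced by a deterministic exact algorithm.

The construction starts from a hard collection and attaches a *key* to each member. A key is a union of a few sets called *symbols*. We then add further feasible sets called *decoys*. Several agents can make every symbol cheap while keeping every decoy expensive, so they still face the hard collection. A single agent cannot do this. We prove an inequality, valid for all monotone submodular functions, which implies that only polynomially many keys can be noticeably cheaper than the best decoy. These keys can be listed efficiently.

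### 1.3. Related Work

The closest works are [4] and [11]. To our knowledge, the largest published lower bound on the multi-agent gap is $\Omega(\log n)$. It already arises for $C=\{X\}$, the problem known as combinatorial reverse auction or submodular facility location [4], [8], [14]; see [3] for recent work on that problem. Polynomial gaps are known for multivariate objectives, which need not be sums of the agents' costs [12].

The hidden-set functions in our query bound are of the type used by Svitkina and Fleischer [13] and Goemans et al. [5]. The latter paper also gives a factor of $O(\beta\sqrt n\log n)$ for one agent whenever linear costs can be approximated within $\beta$. Our Theorem 5.1 uses a threshold argument in the spirit of algorithms for labeled connectivity [7].

The base case of our inequality follows the greedy analysis of Nemhauser, Wolsey and Fisher [10]. The tension it expresses, between blocks and their transversals, is related to the separation of fractionally subadditive from submodular functions [1]. We use extractors as codes, a viewpoint developed by Ta-Shma and Zuckerman [15]. Dobzinski and Vondrák [2] used list decoding in a different way to turn oracle lower bounds into computational ones.

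## 2. PRELIMINARIES: LOWER BOUNDS FOR LOCKED COLLECTIONS

Write $f(x\mid U)=f(U\cup\{x\})-f(U)$. An *allocation* of a set $S$ is a partition of $S$ among the agents. Let $g(S)$ be the least cost of an allocation of $S$. Then $g$ is monotone, and $\mathrm{OPT}=\min_{S\in C}g(S)$.

Costs are rational, and polynomial time means polynomial in $n$, $k$ and the bit length of the costs. A sequence of collections is *explicit* if its ground sets can be constructed, and membership decided, in time polynomial in $n$.

We use three known results.

- A submodular function can be minimized over all subsets in polynomial time [9].
- For a given set $S$, an allocation of cost at most $\min\{k,H_n\}\,g(S)$ can be found in polynomial time, where $H_n$ is the harmonic number. The factor $H_n$ is obtained greedily [8], [14], and the factor $k$ is [11, Corollary 1].
- For all integers $m\ge 2a\ge2$ and all $\xi\in(0,1/2)$, there is a polynomial-time computable map $E:\{0,1\}^m\times\{0,1\}^{O(\log(m/\xi))}\to\{0,1\}^a$ with the following property [6]. If the first argument has min-entropy at least $2a$ and the second is independent and uniform, then the output is within statistical distance $\xi$ of uniform.

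**Lemma 2.1.** *There is an absolute constant $c\ge1$ such that the following holds for all integers $m,M\ge2$ and all $\theta\in(0,1/2]$. To each binary string $u$ of length at most $m$ one can assign, in time $\mathrm{poly}(m,M,1/\theta)$, a set $\Gamma(u)\subseteq[M]$ of size at most $(m/\theta)^c$. For every $I\subseteq[M]$ with $|I|\ge\theta M$, fewer than $4M^2$ strings of any given length satisfy $\Gamma(u)\cap I=\emptyset$.*

*Proof:* Let $a=\lceil\log_2M\rceil$, so that $2^{2a}<4M^2$. If $m<2a$, take $\Gamma(u)=\emptyset$.

Otherwise use the extractor $E$ with $\xi=\theta/4$, and fix a surjection from $\{0,1\}^a$ onto $[M]$. Pad $u$ with zeros to length $m$, and let $\Gamma(u)$ consist of the images of $E(u,z)$ over all seeds $z$. The preimage of $I$ has density greater than $\theta/2$. If $2^{2a}$ strings of the same length avoided $I$, the uniform distribution on them would violate the extractor property. ∎

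**Locks.** A *lock* consists of a set $Z$, *symbols* $A_1,\dots,A_M\subseteq Z$, and a nonempty collection $\mathcal B\subseteq2^Z$ of *decoys*. We say that *$k'$ agents open the lock with strength $t$* if there are $k'$ partitions of $Z$ such that:

1. every symbol is a part of one of the partitions;
2. every decoy has at least $t$ elements, and meets each part of each partition in at most one element.

**Locked collections.** Fix a lock, a number $\theta\in(0,1/2]$, a power of two $Q$, and an integer $r$ with $2\le r\le Q$. Put $m=r\log_2Q$, and take $\Gamma$ from Lemma 2.1. The ground set is the disjoint union
$$X=Z\ \sqcup\ \mathbb F_Q^2\ \sqcup\ W,$$
where $W$ is the set of all $8m^3$ clauses given by ordered triples of literals on $m$ Boolean variables.

The *key* of a string $u$ is
$$K(u)=\bigcup_{u'}\ \bigcup_{i\in\Gamma(u')}A_i,$$
where $u'$ ranges over the nonempty prefixes of $u$, including $u$ itself. Every key is a union of at most
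$$T:=m(m/\theta)^c$$
symbols, and extending a string can only enlarge its key.

Read $y\in\{0,1\}^m$ as the coefficient list of a polynomial of degree less than $r$ over $\mathbb F_Q$, and let $D_y\subseteq\mathbb F_Q^2$ be the graph of that polynomial. Also read $y$ as a truth assignment, and let $W_y$ be the set of clauses it falsifies. The *locked collection* is
$$C=\mathcal B\ \cup\ \{S_y:y\in\{0,1\}^m\},\qquad S_y=K(y)\cup D_y\cup W_y .$$
The string $y$ can be recovered from $D_y$ by interpolation. Hence $C$ is explicit for both locks used below.

**Lemma 2.2.** *Suppose that $k'$ agents open the lock with strength $t\ge Q$.*

*(a) There is a distribution on $k'$-agent instances, with matroid rank costs and $\mathrm{OPT}\le T+r$, on which any randomized algorithm making $q$ queries returns a solution of cost less than $Q$ with probability at most $(q+1)/r!$.*

*(b) Given the partitions and a 3-CNF formula on at most $m$ variables, one can construct in polynomial time $k'$ weighted coverage functions such that $\mathrm{OPT}\le T$ if the formula is satisfiable, and $\mathrm{OPT}\ge Q$ otherwise.*

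*Proof:* Let $\kappa_i(S)$ be the number of parts of the $i$-th partition that meet $S$. This is both a matroid rank function and a coverage function. Under these costs, every key has an allocation of cost at most $T$, while every allocation of a decoy costs at least $t$.

(a) On subsets of $\mathbb F_Q^2$ define
$$h_0(R)=\min\{|R|,Q\},\qquad h_y(R)=\min\{|R|,\ |R\setminus D_y|+r,\ Q\}.$$
Both are matroid rank functions. The second comes from truncating the direct sum of a free matroid and a rank-$r$ uniform matroid on $D_y$.

Choose $y$ uniformly, and give agent $i$ the cost $\kappa_i(S)+h_y(S\cap\mathbb F_Q^2)$. Then $g(S_y)\le T+r$. For $y'\ne y$ we have $|D_{y'}\cap D_y|<r$, so $h_y(D_{y'})=Q$. By subadditivity of $h_y$, every allocation of $S_{y'}$ costs at least $Q$. Thus the algorithm succeeds only if it returns $S_y$.

Fix $R\subseteq\mathbb F_Q^2$, and fix a subset $R'\subseteq R$ of size $\min\{|R|,Q\}$. If $h_y(R)\ne h_0(R)$, then $|R\setminus D_y|+r<|R'|$, which forces $|R'\cap D_y|>r$. Any $r$ given points lie in $D_y$ with probability at most $Q^{-r}$. Therefore
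$$\Pr_y[h_y(R)\neq h_0(R)]\le\binom Qr Q^{-r}\le\frac1{r!}.$$

Now fix the algorithm's random choices and run it with $h_0$ in place of $h_y$. Its queries and output do not depend on $y$. Except with probability $q/r!$, the run with $h_y$ is identical. The fixed output equals $S_y$ with probability at most $Q^{-r}\le1/r!$.

(b) View the formula as a set $\Phi\subseteq W$, and give agent $i$ the cost $\kappa_i(S)+Q\,|S\cap\Phi|$. If $y$ satisfies $\Phi$, then $g(S_y)\le T$. Otherwise $g(S_y)\ge Q$. Every decoy costs at least $Q$. ∎

We call a problem *$\alpha$-hard* if both of the following hold.

- Achieving the factor $\alpha$ with probability at least $1/2$ requires $2^{n^{\Omega(1)}}$ value queries, even for matroid rank costs.
- Achieving the factor $\alpha$ is NP-hard for explicit weighted coverage costs.

## 3. ONE AGENT VERSUS MANY

This section proves the main theorem. We describe the lock, give the single-agent algorithm, and then apply Lemma 2.2.

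**Theorem 3.1.** *For every fixed $\epsilon\in(0,1/2)$ there is an explicit sequence of collections with the following properties.*

1. *For one agent and any $\zeta\in(0,1)$, a deterministic algorithm finds a solution of cost at most $\mathrm{OPT}/(1-\zeta)$, in time polynomial in the input size and $1/\zeta$.*
2. *With $n^{O(1)}$ agents, the problem is $n^{1/2-\epsilon}$-hard.*

**The product lock.** Fix an integer $s\ge(c+4)/\epsilon$ and a power of two $b\ge(3s+1)^s$, and put $L=3sb+1$. These are constants. The growing parameter is a sufficiently large multiple $d$ of $s$.

Let $Z_0=[L]\times[b]$. Its *blocks* are the sets $B_l=\{l\}\times[b]$. A *transversal* contains exactly one element of each block. The lock is as follows.

- The set $Z$ is $Z_0^{\,d}$.
- The symbols are the $M=b^{Ld}$ products of $d$ transversals.
- The decoys are the products $Y_1\times\dots\times Y_d$ in which every factor is a block or a singleton, and at most $d/s$ factors are singletons.

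The numbers of symbols and of decoys are polynomial in $|Z|$. Put $N=b^d$, and form the locked collection with
$$\theta=\tfrac12,\qquad Q=N^{1-1/s},\qquad r=2^d .$$

### 3.1. Single-agent Case

Define a random set $Y\subseteq Z_0$ as follows. For $l=2,\dots,L$, it equals $B_l$ with probability $\frac1b(1-\frac1b)^{L-l}$. With the remaining probability
$$\rho=(1-1/b)^{L-1}\le e^{-3s},$$
it is a uniformly random singleton of $B_1$.

**Lemma 3.2.** *Let $A$ be a uniformly random symbol, and let $Y_1,\dots,Y_d$ be independent copies of $Y$. Every monotone submodular function $F$ on $Z$, normalized or not, satisfies*
$$\mathbb E\,F(A)\ \ge\ \mathbb E\,F(Y_1\times\dots\times Y_d).$$

*Proof:* First let $d=1$. Let $P_l$ be the part of $A$ in the first $l$ blocks, and put $\phi_l=\mathbb E\,F(P_l)$. Condition on $P_{l-1}$. The next element of $A$ is uniform in $B_l$, so its expected marginal value is
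$$\frac1b\sum_{x\in B_l}F(x\mid P_{l-1})\ \ge\ \frac{F(P_{l-1}\cup B_l)-F(P_{l-1})}{b}\ \ge\ \frac{F(B_l)-F(P_{l-1})}{b}.$$
Hence $\phi_l\ge(1-\frac1b)\phi_{l-1}+\frac1bF(B_l)$. Unrolling this recurrence down to $\phi_1$ gives
$$\phi_L\ \ge\ \rho\,\phi_1+\sum_{l=2}^L\frac1b\Big(1-\frac1b\Big)^{L-l}F(B_l)\ =\ \mathbb E\,F(Y).$$

For general $d$, the symbol $A$ is a product of independent random transversals. Replace its factors by $Y_1,\dots,Y_d$, one at a time. When all factors except the $j$-th are fixed sets $E_i$, the map
$$R\mapsto E_1\times\dots\times E_{j-1}\times R\times E_{j+1}\times\dots\times E_d$$
preserves unions and intersections. Its composition with $F$ is therefore monotone and submodular on $Z_0$. By the case $d=1$, no replacement increases the expectation. ∎

Keeping the singleton term $\rho\phi_1$ is essential. Without it, each coordinate would lose a constant factor, and the total loss would be polynomial. With it nothing is lost, and the random product is a decoy except with polynomially small probability.

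Let $f$ be the agent's cost function and let $v=\min_{B\in\mathcal B}f(B)$. Define the *deficit* of a set $U\subseteq Z$ by
$$\delta(U)=\max\{v-f(U),0\}.$$
The deficit does not increase when $U$ grows, and it vanishes if $U$ contains a decoy.

**Lemma 3.3.** *For every $U\subseteq Z$, at least half of the indices $i\in[M]$ satisfy $\delta(U\cup A_i)\le2^{-d}\,\delta(U)$.*

*Proof:* Let $\mathbf Y=Y_1\times\dots\times Y_d$. This set is a decoy unless more than $d/s$ of its factors are singletons. By a union bound over sets of coordinates, that event has probability at most
$$2^d\rho^{d/s}\le(2e^{-3})^d\le4^{-d}.$$

The function $F(R)=\min\{f(U\cup R),v\}$ is monotone and submodular, and it equals $v-\delta(U\cup R)$. Lemma 3.2 gives
$$\mathbb E\,\delta(U\cup A)\ \le\ \mathbb E\,\delta(U\cup\mathbf Y)\ \le\ 4^{-d}\,\delta(U).$$
If $\delta(U)=0$, the claim is immediate. Otherwise it follows from Markov's inequality, since $2^{-d}\le1/2$. ∎

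**Approximation scheme:** Call a string $u$ *live* if $f(K(u))<(1-\zeta)v$. Every prefix of a live string is live.

**Decoy Step:** Evaluate $f$ on every decoy, and so find $v$.

**Search Step:** For $j=1,\dots,m$, list the live strings of length $j$ by testing both extensions of each live string of length $j-1$.

**Selection Step:** Return the cheapest set among the decoys and the sets $S_y$ with $y$ live.

**Analysis:** If some optimal solution is a decoy, or is a set $S_y$ with $y$ live, then the output is optimal. Otherwise $\mathrm{OPT}=f(S_y)\ge f(K(y))\ge(1-\zeta)v$ for some $y$, while the output costs at most $v$. This proves the approximation guarantee.

It remains to count the live strings of a fixed length $j\ge1$. Define $\Lambda_0=0$ and $\Lambda_a=4M^2+M\Lambda_{a-1}$, so that $\Lambda_a\le8M^{a+1}$. We prove the following claim by induction on $a$.

> If $U\subseteq Z$ and $\delta(U)\le2^{da}\zeta v$, then at most $\Lambda_a$ live strings $u$ of length $j$ have $K(u)\supseteq U$.

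For $a=0$, any $u$ with $K(u)\supseteq U$ has $\delta(K(u))\le\zeta v$, so it is not live.

For $a\ge1$, let $I$ be the set of indices given by Lemma 3.3. By Lemma 2.1, fewer than $4M^2$ strings of length $j$ have $\Gamma(u)\cap I=\emptyset$. Every other string that we are counting has $K(u)\supseteq U\cup A_i$ for some $i\in I$. Since $\delta(U\cup A_i)\le2^{d(a-1)}\zeta v$, each $i\in I$ accounts for at most $\Lambda_{a-1}$ live strings. This proves the claim.

Apply the claim with $U=\emptyset$ and $a=\lceil\log_2(1/\zeta)/d\rceil$. Since $M=2^{dL\log_2b}$, the number of live strings of each length is at most
$$8M^2\,(1/\zeta)^{L\log_2b}.$$
As $L$ and $b$ are constants, this is polynomial in $n$ and $1/\zeta$. Part 1 of Theorem 3.1 follows.

### 3.2. Multi-agent Case

For each symbol $A_i$, take the partition of $Z$ whose parts are $A_i$ and the singletons outside $A_i$. A transversal meets a block or a singleton in at most one element, so a symbol meets a decoy in at most one element. Every decoy has at least $b^{d-d/s}=Q$ elements. Thus $M=n^{O(1)}$ agents open the lock with strength $Q$.

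Our choice of $b$ gives $L\le b^{1+1/s}$ and $r\le N^{1/(2s)}$. For large $d$ it follows that
$$m\le N^{1/s},\qquad T+r\le N^{(c+2)/s},\qquad N^2\le n\le3N^{2+1/s}.$$
Since $s\ge(c+4)/\epsilon$, for large $d$ we obtain
$$\frac{Q}{T+r}\ \ge\ N^{1-(c+3)/s}\ >\ n^{1/2-\epsilon}.$$

An $n^{1/2-\epsilon}$-approximation therefore returns a solution of cost less than $Q$ whenever $\mathrm{OPT}\le T+r$. Since $r=2^d=n^{\Omega(1)}$, Lemma 2.2(a) gives the query bound.

Given a formula on $m_0$ variables, choose the least admissible $d$ with $2^d\ge m_0$. The resulting instance has size polynomial in $m_0$, so Lemma 2.2(b) gives NP-hardness. This completes the proof of Theorem 3.1. ∎

## 4. ADDING ONE AGENT

We now construct a lock that $k+1$ agents open but $k$ agents cannot exploit. We prove the lower bound first and then give the algorithm.

**Theorem 4.1.** *For every fixed $k\ge1$ and $\epsilon\in(0,1/2)$, there is an explicit sequence of collections on which the problem with $k$ agents has a polynomial-time $O(k^3n^{1/4})$-approximation, while the problem with $k+1$ agents is $n^{1/2-\epsilon}$-hard.*

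**The line lock.** Let $p$ be a sufficiently large prime and let $Z=\mathbb F_p^2$. The symbols are the $M=(k+1)p$ lines with slopes $0,1,\dots,k$. The decoys are the subsets of size $\lceil p/2\rceil$ of vertical lines.

Form the locked collection with $\theta=1/(3k+3)$, with $Q$ the power of two in $(p/4,p/2]$, and with $r=\lceil p^{\epsilon/(c+2)}\rceil$. For large $p$ we have $n=\Theta(p^2)$ and $T+r\le p^\epsilon$.

### 4.1. The Case of k + 1 Agents

The lines of each slope partition $Z$, and each of these lines meets a vertical line exactly once. Hence $k+1$ agents open the lock with strength $\lceil p/2\rceil\ge Q$. For large $p$,
$$\frac Q{T+r}\ge\frac{p^{1-\epsilon}}4>n^{1/2-\epsilon}.$$
Since $m\ge r=n^{\Omega(1)}$, both lower bounds follow from Lemma 2.2 as in Section 3.2.

### 4.2. The Case of k Agents

Every point lies on $k+1$ symbols. If these are all allocated among $k$ agents, two of the allocations give the point to the same agent. The next lemma turns this overlap into a cheap decoy.

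**Lemma 4.2.** *Let $I$ be a set of symbols. Suppose that every symbol outside $I$ has an allocation of cost at most $\tau$ among $k$ agents. For each vertical line $V$, let $B_V\subseteq V$ be a set that meets no symbol in $I$. Then some $V$ satisfies*
$$g(B_V)\le2(k+1)\sqrt p\,\tau.$$

*Proof:* For each symbol $\ell\notin I$, fix an allocation $\ell_1,\dots,\ell_k$ of cost at most $\tau$. For each $x\in\bigcup_VB_V$, choose two distinct symbols $\ell(x)$ and $\ell'(x)$ through $x$ whose allocations give $x$ to the same agent $i(x)$.

Sample each symbol outside $I$ independently with probability $\pi=p^{-1/2}$. Let $U_i$ be the union of the shares $\ell_i$ over the sampled symbols. By subadditivity,
$$\sum_i\mathbb E\,f_i(U_i)\le\pi(k+1)p\,\tau. \tag{1}$$

Fix a symbol $\ell\notin I$ and an agent $i$. Let $x_1,\dots,x_a$ be the points with $\ell(x)=\ell$ and $i(x)=i$. The lines $\ell'(x_j)$ are distinct, because any other line meets $\ell$ at most once.

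Let $R$ consist of those $x_j$ for which $\ell'(x_j)$ is sampled. Then $R\subseteq\ell_i\cap U_i$, and $R$ contains each $x_j$ independently with probability $\pi$. Therefore
$$f_i(\ell_i)\ \ge\ \mathbb E\,f_i(R)\ =\ \pi\sum_j\mathbb E\,f_i\big(x_j\mid R\cap\{x_1,\dots,x_{j-1}\}\big)\ \ge\ \pi\sum_j\mathbb E\,f_i(x_j\mid U_i).$$
Summing over $\ell$ and $i$ gives
$$\sum_V\sum_{x\in B_V}\mathbb E\,f_{i(x)}(x\mid U_{i(x)})\le\frac{(k+1)p\,\tau}{\pi}. \tag{2}$$

Allocating each $x\in B_V$ to agent $i(x)$ shows that
$$g(B_V)\le\sum_if_i(U_i)+\sum_{x\in B_V}f_{i(x)}(x\mid U_{i(x)}).$$
Take expectations and average over the $p$ vertical lines. By (1) and (2), the average of $g(B_V)$ is at most $(k+1)\tau(\pi p+1/\pi)=2(k+1)\sqrt p\,\tau$. ∎

**Algorithm:** We return the cheapest solution produced by the following steps. To *price* a set means to compute a $k$-approximate allocation of it.

**Pruning Step:** Price every symbol. Let $I$ consist of the $\lfloor p/2\rfloor$ symbols with the highest prices, and let $\tau$ be the lowest price in $I$. Then $|I|\ge\theta M$, and $g(\ell)\ge\tau/k$ for every $\ell\in I$.

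**Decoy Step:** Each vertical line $V$ has at least $\lceil p/2\rceil$ points that lie on no symbol of $I$. Choose a decoy $B_V$ among these points and price it. Also apply the algorithm of Theorem 5.1 below to the collection of all decoys inside $V$. This collection has a ground set of size $p$, and linear costs can be minimized over it exactly.

**Search Step:** By extending prefixes, list all $y\in\{0,1\}^m$ such that no nonempty prefix $u$ of $y$ has a symbol of $I$ in $\Gamma(u)$. By Lemma 2.1, fewer than $4M^2$ prefixes survive at each length. Price $S_y$ for every listed $y$.

**Analysis:** Consider an optimal solution. If it is a decoy, Theorem 5.1 gives a factor of $3\sqrt p$. If it is a listed set $S_y$, the Search Step gives a factor of $k$.

Otherwise it contains a symbol of $I$, so $\mathrm{OPT}\ge\tau/k$. By Lemma 4.2, one of the decoys $B_V$ has price at most
$$2k(k+1)\sqrt p\,\tau\ \le\ 2k^2(k+1)\sqrt p\cdot\mathrm{OPT}.$$
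Since $p\le\sqrt n$, this completes the proof of Theorem 4.1. ∎

## 5. ARBITRARY COLLECTIONS

This section gives two reductions that apply to every collection. Together they show that Theorem 3.1 is tight. Their proofs do not use the preceding sections.

### 5.1. Approximate Single-agent Algorithms

**Theorem 5.1.** *Suppose that nonnegative linear costs can be minimized over $C$ within a factor $\beta$ in polynomial time. Then the problem with any number of agents has a polynomial-time $3\sqrt{\beta n}$-approximation. If running time is unrestricted, every collection admits a factor of $3\sqrt n$ with polynomially many value queries.*

*Proof:* Let $w(e)=\min_if_i(\{e\})$, and fix a price $\sigma>0$.

For $i=1,\dots,k$ in turn, let $U_i$ minimize $f_i(R)-\sigma|R|$ over the subsets $R$ of $X\setminus(U_1\cup\dots\cup U_{i-1})$. Put $U=\bigcup_iU_i$. Comparing $U_i$ with $\emptyset$ gives $f_i(U_i)\le\sigma|U_i|$. For $R\subseteq X\setminus U$, comparing $U_i$ with $U_i\cup R$ gives
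$$f_i(R)\ge f_i(U_i\cup R)-f_i(U_i)\ge\sigma|R|.$$

Let $O=O_1\cup\dots\cup O_k$ be an optimal solution. Applying the last inequality to the sets $O_i\setminus U$ gives $|O\setminus U|\le\mathrm{OPT}/\sigma$. Every $e\in O$ has $w(e)\le\mathrm{OPT}$. Hence $w(O\setminus U)\le\mathrm{OPT}^2/\sigma$.

Run the linear algorithm with weight zero on $U$ and weight $w$ elsewhere, and let $S$ be its output. Give $S\cap U_i$ to agent $i$. Give each remaining element $e\in S$ to an agent attaining $w(e)$. The total cost is at most
$$\sigma n+\beta\,\mathrm{OPT}^2/\sigma.$$
Let $\sigma^*=\mathrm{OPT}\sqrt{\beta/n}$. For $\sigma\in[\sigma^*,2\sigma^*]$, this cost is at most $3\sqrt{\beta n}\cdot\mathrm{OPT}$.

To find such a price, first run the linear algorithm with the weights $w$, obtaining $S^0$. Then $\mathrm{OPT}\le w(S^0)\le\beta n\cdot\mathrm{OPT}$. If $w(S^0)=0$, we are done. Otherwise it suffices to try $O(\log(2\beta n))$ powers of two for $\sigma$ and keep the best result.

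Finally, minimizing a known linear function needs no value queries. So we may take $\beta=1$ when running time is unrestricted. ∎

Linear functions are submodular, so any single-agent $\beta$-approximation meets the hypothesis. The multi-agent gap is therefore at most $3\sqrt n$, both for polynomial time and for polynomially many queries.

### 5.2. Exact Single-agent Algorithms

**Theorem 5.2.** *Suppose that a deterministic polynomial-time algorithm solves the single-agent problem over $C$ exactly. Then the inclusion-minimal members of $C$ can be listed in polynomial time, and the problem with $k$ agents has a polynomial-time $\min\{k,H_n\}$-approximation.*

*Proof:* We may assume that $\emptyset\notin C$. For an upward-closed collection $\mathcal U$ with $\emptyset\notin\mathcal U$, define
$$f_{\mathcal U}(S)=\begin{cases}1,&S\in\mathcal U,\\ 1-2^{-|S|},&S\notin\mathcal U.\end{cases}$$
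Put $\Delta=1-f_{\mathcal U}$. For $x\notin S$ we have $0\le\Delta(S\cup\{x\})\le\Delta(S)/2$. Hence, for distinct $x,x'\notin S$,
$$\Delta(S\cup\{x\})+\Delta(S\cup\{x'\})\le\Delta(S)+\Delta(S\cup\{x,x'\}).$$
Thus $f_{\mathcal U}$ is normalized, monotone and submodular, and its values have $O(n)$ bits.

Now let $\mathcal U$ be the upward closure of $C$. We can decide whether $S\in\mathcal U$ by minimizing the linear function $R\mapsto|R\setminus S|$ over $C$. We can therefore run the exact algorithm on $f_{\mathcal U}$ in polynomial time.

We claim that this run queries or outputs every minimal member $S$ of $C$. The collection $\mathcal U\setminus\{S\}$ is upward-closed, and its function differs from $f_{\mathcal U}$ only at $S$. Under that function, $S$ is the unique optimal solution. If the run neither queried nor output $S$, the algorithm would be wrong on this second input.

Membership tests for $\mathcal U$ identify the minimal members among the sets seen in the run. Since $g$ is monotone, some minimal member is optimal for the multi-agent problem. Compute a $\min\{k,H_n\}$-approximate allocation of each, and return the cheapest. ∎

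A logarithmic loss is unavoidable here, already for $C=\{X\}$ [4, Theorem 3.3].

## 6. DISCUSSION

A deterministic exact algorithm for one agent limits the multi-agent gap to $O(\log n)$. A fully polynomial approximation scheme, in contrast, guarantees no better exponent than the one available from linear optimization alone.

Three questions remain.

1. For a fixed number $k\ge2$ of agents, our results place the exponent of the worst-case gap between $1/4$ and $1/2$. What is its value?
2. Theorem 3.1 uses polynomially many agents. Can a constant factor for one agent coexist with polynomial hardness for two?
3. Does any classical graph problem have a polynomial multi-agent gap?

## REFERENCES

[1] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *SODA*, 2012.

[2] S. Dobzinski and J. Vondrák. From query complexity to computational complexity. In *STOC*, 2012.

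[3] A. N. Elmachtoub, B. Natura, and M. Neuwohner. Settling the approximability of submodular facility location. arXiv:2610.18828, 2026.

[4] G. Goel, C. Karande, P. Tripathi, and L. Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. In *FOCS*, 2009.

[5] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. S. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

[6] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.

[7] R. Hassin, J. Monnot, and D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *J. Comb. Optim.*, 14(4), 2007.

[8] A. Hayrapetyan, C. Swamy, and É. Tardos. Network design for information networks. In *SODA*, 2005.

[9] S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM*, 48(4), 2001.

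[10] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 14, 1978.

[11] R. Santiago and F. B. Shepherd. Multi-agent submodular optimization. In *APPROX*, 2018. Numbering follows arXiv:1803.03767.

[12] R. Santiago and F. B. Shepherd. Multivariate submodular optimization. In *ICML*, 2019.

[13] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. In *FOCS*, 2008.

[14] Z. Svitkina and É. Tardos. Facility location with hierarchical facility costs. In *SODA*, 2006.

[15] A. Ta-Shma and D. Zuckerman. Extractor codes. *IEEE Trans. Inf. Theory*, 50(12), 2004.
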